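# Pathwise limits of the stochastic dynamical low-rank approximation method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Lu showed that their stochastic dynamical low-rank approximation (SDLR) yields the same low-rank density matrix for every diffusive unraveling of a Lindblad equation. We determine how far this extends to trajectories. For linear stochastic differential equations with spectrally truncated initial data, the mean-square pathwise error of SDLR equals the trace-norm error of its second moment. For norm-preserving diffusive unravelings, no nontrivial bound in terms of that error alone is possible. For each $\eta>0$ we construct a time-independent Lindblad equation, of large dimension and with a large retained rank, whose SDLR error is at most $\eta$ at all times. At a fixed time, however, every such unraveling has mean-square pathwise error at least $1-\eta$. No control variate computed from the retained initial data and the noise then lowers the variance by more than $\eta^2$. For the homodyne and quantum state diffusion unravelings, a similar failure occurs at rank four if the generator may depend on time.

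## 1. Introduction

Large Lindblad equations are commonly reduced in one of two ways. One can evolve a density matrix of fixed rank [1, 2], or one can *unravel* the equation into a stochastic differential equation (SDE) whose second moment is the density matrix [3]. The SDLR method of Cao and Lu [4] connects the two. It replaces the solution $X_t$ of an SDE by a process $X_{LR,t}$ in a moving $r$-dimensional subspace. Their commuting diagram [4, Theorem 5] says that the second moment $\rho_{LR}$ of this process does not depend on the unraveling. Their estimate [4, Theorem 3] bounds its distance to the exact density matrix $\rho$, with a Grönwall factor.

Both statements concern averages. The control variate method of Le Bris, Rouchon and Roussel [5], taken up in [4, Section 5.4], needs more: it drives $X$ and $X_{LR}$ by the same noise and relies on their correlation. This leads to the following question.

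> If $\rho_{LR}$ stays close to $\rho$, can the unraveling be chosen so that $X_{LR}$ stays close to $X$?

Several lines of work are related. Kazashi, Nobile and Zoccolan established well-posedness of the dynamically orthogonal equations for SDEs [6], and recently rederived SDLR and asked which formulation is preferable [7]. Residual upper bounds in trace norm are known for approximations of Lindblad equations [8, 9]. For quantum trajectories, a common noise can synchronize different initial states [10]. Numerical studies also show that the choice of unraveling, especially an adaptive one, can suppress chaos [11, 12]. One might therefore expect that a well-chosen norm-preserving unraveling always exists. We know of no earlier obstruction that applies to all of them.

Write $\delta(t)=\|\rho(t)-\rho_{LR}(t)\|_1$, and start SDLR from the optimal truncation of the initial data. We prove the following.

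1. For a linear SDE, $\mathbb E|X_t-X_{LR,t}|^2=\delta(t)$ exactly (Theorem 1).
2. For each $\eta>0$, there is an autonomous equation with one Lindblad operator for which $\sup_t\delta(t)\le\eta$, while $\mathbb E|X_T-X_{LR,T}|^2\ge1-\eta$ for **every** norm-preserving diffusive unraveling (Theorem 2). The bound also holds for any other reduced model that uses only the retained initial data and the noise. The dimension, the rank and $T$ depend on $\eta$. This is the main result.
3. For the two standard norm-preserving unravelings, control variates can already fail at rank four, with a piecewise constant generator (Theorem 3).
4. Sampling $\rho-\rho_{LR}$ directly gives an unbiased estimator with variance at most $\delta(t)^2$ (Theorem 4).

Section 2 fixes the setting, and Section 3 treats linear SDEs. Section 4 proves the lower bound. Section 5 discusses control variates, and Section 6 lists open questions.

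We write $\|\cdot\|_1$ and $\|\cdot\|_{HS}$ for the trace and Hilbert–Schmidt norms. For a random matrix $G$, we put $\operatorname{Var}G=\mathbb E\|G-\mathbb EG\|_{HS}^2$. Eigenvalues $\lambda_j$ are listed in decreasing order.

## 2. Low-rank dynamics and unravelings

### 2.1. Problem setup

Consider the SDE on $\mathbb C^n$
$$dX=a(X,t)\,dt+\sum_{j=1}^N b_j(X,t)\,dW_j. \tag{1}$$
The $W_j$ are independent real Brownian motions, independent of $X_0\in L^2$. The coefficients are Borel and, uniformly in $t$, Lipschitz in $x$ and bounded at $x=0$. Let $\rho(t)=\mathbb E[X_tX_t^\dagger]$.

The SDLR process is $X_{LR}=UY$, where $U(t)$ is a deterministic $n\times r$ isometry. With $P=UU^\dagger$, $Q=I-P$ and $\sigma=\mathbb E[YY^\dagger]$, it is defined by
$$dY=U^\dagger a\,dt+\sum_jU^\dagger b_j\,dW_j,\qquad \dot U=Q\Big(\mathbb E[aY^\dagger]+\sum_j\mathbb E[b_jb_j^\dagger]U\Big)\sigma^{-1}. \tag{2}$$
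Here $a$ and $b_j$ are evaluated at $(UY,t)$, and $W$ is the same as in (1). We always let the columns of $U(0)$ be eigenvectors for the $r$ largest eigenvalues of $\rho(0)$, assumed positive, and set $Y_0=U(0)^\dagger X_0$.

All SDEs in this paper satisfy, for all $x$ and $t$,
$$ax^\dagger+xa^\dagger+\sum_jb_jb_j^\dagger=\mathcal L(xx^\dagger),\qquad \mathcal L(\rho)=K\rho+\rho K^\dagger+\sum_jB_j\rho B_j^\dagger, \tag{3}$$
with finitely many bounded measurable matrix functions $K(t),B_j(t)$. In particular $\dot\rho=\mathcal L(\rho)$. The *linear* SDE $a=Kx$, $b_j=B_jx$ is an example. When $K+K^\dagger+\sum_jB_j^\dagger B_j=0$, the operator $\mathcal L$ is a Lindblad generator, and we call (1) an *unraveling* of it, as in [4, Lemma 3].

Put $\rho_{LR}=U\sigma U^\dagger$ and $S=\sum_jB_j\rho_{LR}B_j^\dagger$. Itô's formula and (3) turn (2) into
$$\dot\sigma=U^\dagger\mathcal L(\rho_{LR})U,\qquad \dot U=Q\mathcal L(\rho_{LR})U\sigma^{-1}, \tag{4}$$
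and hence
$$\dot\rho_{LR}=\mathcal L(\rho_{LR})-QSQ. \tag{5}$$
This is the commuting diagram of [4]. We call $QSQ$ the *residual*. It is the quantity assumed small in [4, Theorem 3].

### 2.2. Norm-preserving unravelings

An unraveling is *norm-preserving* if $|X_0|=1$ implies $|X_t|=1$ for all $t$, almost surely. We describe these unravelings for a single Lindblad operator $L$ and a Hamiltonian $H$, so that
$$\mathcal L(\rho)=K\rho+\rho K^\dagger+L\rho L^\dagger,\qquad K=-\mathrm iH-\tfrac12L^\dagger L.$$

A *driver* is a continuous complex martingale $Z$ with $Z_0=0$ and $\langle Z,\bar Z\rangle_t=t$. For a driver $Z$, consider
$$d\psi=\big(K+\bar\ell L-\tfrac12|\ell|^2\big)\psi\,dt+(L-\ell)\psi\,dZ,\qquad \ell=\langle\psi,L\psi\rangle. \tag{6}$$
By Itô's formula, $\pi=\psi\psi^\dagger$ solves
$$d\pi=\mathcal L(\pi)\,dt+\big[(L-\operatorname{tr}(L\pi))\pi\,dZ+\text{h.c.}\big]. \tag{7}$$
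Taking traces gives $d|\psi|^2=2(1-|\psi|^2)\operatorname{Re}(\ell\,dZ)$. So (6) has a unique global solution on the unit sphere.

We will use two consequences. First, conditional means of $\pi$ evolve by the Lindblad equation, for any driver. Second, if $H$ and $L$ act on one tensor factor, a product vector remains a product, and only that factor evolves.

The choice $Z=(W_1+\mathrm iW_2)/\sqrt2$ is quantum state diffusion (QSD) [3]. The choice $Z=W_1$ is, up to a phase, the homodyne unraveling used in [5]. Both become globally Lipschitz if $\ell$ is divided by $\max(1,|\psi|^2)$, which changes nothing on the unit ball.

The next lemma is a version of the Wiseman–Diósi parametrization [13].

**Lemma 1.** *Let $X$ solve a norm-preserving unraveling with $|X_0|=1$. There are Borel functions $u_j(x,t)$ with $\sum_j|u_j|^2=1$, depending only on the unraveling, such that $XX^\dagger=\psi\psi^\dagger$. Here $\psi$ solves (6) with $\psi_0=X_0$ and $dZ=\sum_ju_j(X_t,t)\,dW_j$.*

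*Proof.* For $|x|=1$, multiply (3) on both sides by $\Pi=I-xx^\dagger$. This gives
$$\sum_j(\Pi b_j)(\Pi b_j)^\dagger=(\Pi Lx)(\Pi Lx)^\dagger.$$
Hence $\Pi b_j=u_j\Pi Lx$ with $\sum_j|u_j|^2=1$. Where $\Pi Lx=0$, take $u=(1,0,\dots,0)$. Norm preservation gives $\operatorname{Re}\langle X,b_j(X,t)\rangle=0$ almost everywhere. Therefore $XX^\dagger$ solves (7) with the stated driver, and pathwise uniqueness for (7) concludes the proof. ∎

## 3. Error analysis for linear SDEs

SDLR was derived by matching second moments. For a linear SDE it is also an orthogonal projection of the exact solution in $L^2$.

**Theorem 1.** *Assume (3).*

*(i) System (2) has a unique global solution, and $0\le\rho_{LR}\le\rho$. Thus $\delta=\operatorname{tr}(\rho-\rho_{LR})$.*

*(ii) For the linear SDE, at all times,*
$$\mathbb E[(X-X_{LR})X_{LR}^\dagger]=0,\qquad \mathbb E[(X-X_{LR})(X-X_{LR})^\dagger]=\rho-\rho_{LR}.$$
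*In particular, $\mathbb E|X_t-X_{LR,t}|^2=\delta(t)$.*

*(iii) For a Lindblad generator, $\delta(t)=\delta(0)+\int_0^t\operatorname{tr}(QSQ)\,ds$.*

*Proof.* With $K_U=U^\dagger KU$, the first equation of (4) reads
$$\dot\sigma=K_U\sigma+\sigma K_U^\dagger+U^\dagger SU.$$
Since $S\ge0$, variation of constants gives $\lambda_r(\sigma(t))\ge\lambda_r(\sigma(0))\exp(-2\int_0^t\|K\|)$. The trace of $\sigma$ grows at most exponentially, and $U$ remains an isometry. So (4) has a unique global solution.

For this $U$, the equation for $Y$ is Lipschitz. Its second moment solves the same linear equation as $\sigma$, so the two agree. This proves existence and uniqueness for (2).

Now let the SDE be linear, and put $\rho^+=U\sigma^{-1}U^\dagger$. By (2),
$$dX_{LR}=(K+QS\rho^+)X_{LR}\,dt+\sum_jPB_jX_{LR}\,dW_j.$$
Hence $\Gamma=\mathbb E[XX_{LR}^\dagger]$ solves the linear equation
$$\dot\Gamma=K\Gamma+\Gamma K^\dagger+\Gamma\rho^+SQ+\sum_jB_j\Gamma B_j^\dagger P.$$
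At $\Gamma=\rho_{LR}$, the last two terms equal $PSQ+SP=S-QSQ$. By (5), $\rho_{LR}$ therefore solves this equation too. Since $\Gamma(0)=\rho(0)P(0)=\rho_{LR}(0)$, we get $\Gamma=\rho_{LR}$, which proves (ii).

Neither $\rho$ nor $\rho_{LR}$ depends on the choice of SDE satisfying (3). So (ii) gives $\rho\ge\rho_{LR}$ in general. Taking the trace of (5) gives (iii). ∎

*Remark.* The diffusion term in the equation for $U$ is what produces the orthogonality. If it is omitted, as in [6], the right-hand sides of the equations for $\Gamma$ and $\rho_{LR}$ differ by $QSP$ at $\Gamma=\rho_{LR}$.

Our examples will have the following property:
$$V=\operatorname{Ran}U(0)\ \text{ is invariant under $K$ and $L$ at all times.} \tag{8}$$
In this case $U$ is constant by (4), the residual vanishes, and $\delta(t)=\delta(0)$ for all $t$.

## 4. Lower bound for norm-preserving unravelings

The information available to a reduced model is the $\sigma$-algebra $\mathcal G$ generated by $P(0)X_0$ and the whole path $W$. The process $X_{LR}$ is $\mathcal G$-measurable. Define
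$$\bar\rho=\mathbb E[X_TX_T^\dagger\mid\mathcal G].$$
Suppose $|X_T|=1$. For every $\mathcal G$-measurable square-integrable matrix $G$ and vector $\xi$,
$$\operatorname{Var}(X_TX_T^\dagger-G)\ge1-\mathbb E\|\bar\rho\|_{HS}^2,\qquad \mathbb E|X_T-\xi|^2\ge1-\big(\mathbb E\|\bar\rho\|_{HS}^2\big)^{1/2}. \tag{9}$$
The first inequality is the projection property of conditional expectation. For the second, write $\xi$ as a multiple of a $\mathcal G$-measurable unit vector $e$. Then $|X_T-\xi|^2\ge1-|\langle e,X_T\rangle|^2$, and $\mathbb E|\langle e,X_T\rangle|^2=\mathbb E\langle e,\bar\rho e\rangle$.

**Theorem 2.** *For every $\eta\in(0,1)$ there are integers $r\le\eta n$, time-independent matrices $H=H^\dagger$ and $L$ on $\mathbb C^n$, a random unit vector $X_0$, and a time $T$ with the following properties.*

*(i) $\lambda_{r+1}(\rho(0))\le\eta\lambda_r(\rho(0))$, the residual vanishes identically, and $\delta(t)\le\eta$ for all $t\ge0$.*

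*(ii) Every norm-preserving unraveling of the form (1), with any number of Brownian motions, satisfies $\mathbb E\|\bar\rho\|_{HS}^2\le\eta^2$. Consequently,*
$$\mathbb E|X_T-\xi|^2\ge1-\eta,\qquad \operatorname{Var}(X_TX_T^\dagger-G)\ge1-\eta^2$$
*for all $\mathcal G$-measurable square-integrable $\xi$ and $G$. This includes $\xi=X_{LR,T}$ and every multiple $G$ of $X_{LR,T}X_{LR,T}^\dagger$.*

The choices $\xi=0$ and $G=0$ give values at most $1$, so both bounds are optimal up to $\eta$. The unraveling may be tailored to $T$, $r$ and the law of $X_0$. For the same problem, the linear unraveling has mean-square error at most $\eta$ at all times, by Theorem 1.

We first build a time-dependent equation. It converts small discarded amplitudes into small shifts in the means of $k$ commuting observables. It then forces every trajectory to localize in these observables, up to a total variance bounded independently of $k$. A shift of a localized state costs much overlap, and this amplifies the discarded weight by a factor of order $k$. We repeat this on many blocks, and finally remove the time dependence with a clock.

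### 4.1. Reset and transfer

For $q\ge2$, let $\Omega$ be the set of midpoints of the $q$ equal subintervals of $[-1,1]$. Let $(e_x)_{x\in\Omega}$ be the standard basis of $\mathbb C^q$, and let $\hat xe_x=xe_x$. Define a probability $\nu(x)\propto e^{-x^2/2}$ on $\Omega$, and put
$$g=\sum_x\sqrt{\nu(x)}\,e_x,\qquad v=|\hat xg|,\qquad h=\hat xg/v.$$
By symmetry, $\langle g,h\rangle=\langle g,\hat xg\rangle=\langle h,\hat xh\rangle=0$. Also $\langle g,\hat xh\rangle=v$. The uniform mean of $x^2$ on $\Omega$ is $(1-q^{-2})/3\ge1/4$, so $v^2\ge e^{-1/2}/4$.

A *site* is the space $\mathbb C^q\otimes\mathbb C^2$. For $0<\varepsilon\le1/4$ and a sign $\omega=\pm1$, let
$$\alpha_\omega=\sqrt{1-\varepsilon^2}\,|0\rangle+\omega\varepsilon|1\rangle.$$
The retained subspace of the site will be $\mathbb C^q\otimes|0\rangle$, so truncation erases the sign $\omega$. We use two operations.

* **Reset.** For each vector $f$ of an orthonormal basis of $g^\perp$ in turn, apply $H=0$ and $L=gf^\dagger\otimes I$ for a time $\tau$.
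* **Transfer.** With $L_1=gh^\dagger\otimes I$ and $L_2=I\otimes|0\rangle\langle1|$, apply for time $2$
$$L=L_1-L_2,\qquad H=\tfrac{\mathrm i}2(L_1^\dagger L_2-L_2^\dagger L_1).$$

The transfer is a cascaded coupling in the sense of [14]. For it,
$$K=L_1^\dagger L_2-\tfrac12(L_1^\dagger L_1+L_2^\dagger L_2).$$
In both operations, $K$ and $L$ leave $\mathbb C^q\otimes|0\rangle$ invariant. Write $g_0=g\otimes|0\rangle$ and
$$\mu=4ve^{-1}\varepsilon\sqrt{1-\varepsilon^2}\ \ge\ \varepsilon/2.$$

**Lemma 2.** *(i) The transfer maps the pure state $g\otimes\alpha_\omega$ to a density matrix $\varrho$ with $\operatorname{tr}(\hat x\varrho)=\omega\mu$ and $\langle g_0,\varrho g_0\rangle\ge1-\varepsilon^2$.*

*(ii) If $\tau$ is large enough, reset followed by transfer maps every $e_x\otimes\alpha_\omega$ to a density matrix $\varrho$ with*
$$|\operatorname{tr}(\hat x\varrho)-\omega\mu|\le\varepsilon^2,\qquad \langle g_0,\varrho g_0\rangle\ge1-2\varepsilon^2.$$

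*Proof.* Put $g_1=g\otimes|1\rangle$ and $h_0=h\otimes|0\rangle$. During the transfer,
$$Kg_0=Lg_0=0,\qquad Kh_0=-\tfrac12h_0,\qquad Kg_1=h_0-\tfrac12g_1,\qquad Lh_0=-Lg_1=g_0.$$
It follows that $\varrho=\chi\chi^\dagger+(1-|\chi|^2)g_0g_0^\dagger$, where
$$\chi=e^{2K}(g\otimes\alpha_\omega)=\sqrt{1-\varepsilon^2}\,g_0+\omega\varepsilon e^{-1}(g_1+2h_0).$$
This gives (i).

As $\tau\to\infty$, the reset step for $f$ converges to the channel on $\mathbb C^q$ with Kraus operators $I-ff^\dagger$ and $gf^\dagger$. The composition of these limits sends every state to $gg^\dagger$. Thus (ii) follows from (i) by continuity. ∎

### 4.2. Forced localization

For the rest of Section 4, fix
$$k\ge32,\qquad q=4k^4,\qquad \varepsilon=k^{-2},$$
and take $\tau$ as in Lemma 2(ii). A *block* is a tensor product of $k$ sites. To *process* a block, first reset and transfer each site in turn. Then, for each pair $i<j$ in turn, apply
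$$H=0,\qquad L=\hat x_i+\mathrm i\,\hat x_j\qquad\text{for time }k/2. \tag{10}$$

During (10), the driver decides adaptively which combination of $\hat x_i$ and $\hat x_j$ is measured. The next lemma limits what such decisions can achieve.

For a unit vector $\varphi$ of the block, let $p$ be the joint distribution of $(\hat x_1,\dots,\hat x_k)$ in the state $\varphi$. It is a probability on $\Omega^k$. Let $\Sigma(\varphi)$ be its covariance matrix.

**Lemma 3.** *Process a block by (6), with any driver, starting from $\bigotimes_{i=1}^k(e_{x_i}\otimes\alpha_{\omega_i})$. Let $\varphi$ be the final vector, and let $\mathbb E_0$ be conditional expectation at the starting time. Then*
$$|\mathbb E_0\langle\varphi,\hat x_i\varphi\rangle-\omega_i\mu|\le\varepsilon^2,\qquad \mathbb E_0\operatorname{tr}\Sigma(\varphi)\le4.$$

*Proof.* The means of the $\hat x_i$ are conserved by the Lindblad evolution (10). So the first claim follows from Lemma 2(ii).

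Let $p_t$ be the joint distribution during the steps (10), with time counted from their start, and let $\bar x_t\in\mathbb R^k$ be its mean. Define an $\mathbb R^k$-valued martingale $\zeta$ as follows. During the step $(i,j)$, put $d\zeta_i=2\,d\operatorname{Re}Z$ and $d\zeta_j=-2\,d\operatorname{Im}Z$, and keep the other components fixed. By (7),
$$dp_t(x)=p_t(x)\,(x-\bar x_t)\cdot d\zeta.$$
This is a stochastic localization process in the sense of Eldan [15]. The final distribution is $p_0(x)\mathcal E(x)$, where $\mathcal E(x)$ is the final value of the stochastic exponential of $\int(x-\bar x_t)\cdot d\zeta$. The quadratic variation is bounded, so $\mathcal E(x)$ has conditional mean one given the start of (10). Moreover,
$$\mathcal E(x)=c\exp\big(\theta\cdot x-\tfrac12x^{\mathsf T}Jx\big),$$
where $c>0$ and $\theta$ are random, and $J$ is the total matrix quadratic variation of $\zeta$.

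For any driver, $J=\sum_{i<j}J^{ij}$. Each $J^{ij}$ is positive semidefinite, is supported on the coordinates $\{i,j\}$, and has trace $2k$. Let $C=(I+J)^{-1}\le I$, and let $C^{ij}$ denote its principal $2\times2$ submatrices. Then
$$k\ge\operatorname{tr}(CJ)\ge2k\sum_{i<j}\lambda_{\min}(C^{ij})\ge2k\sum_{i<j}\det C^{ij}=k\big((\operatorname{tr}C)^2-\operatorname{tr}C^2\big).$$
Since $\operatorname{tr}C^2\le\operatorname{tr}C$, we obtain on every path
$$\operatorname{tr}C\le\tfrac12(1+\sqrt5).$$
Also $\|I+J\|\le1+\operatorname{tr}J\le k^3$.

Apply Lemma 5 of the appendix to the probability proportional to $\nu^{\otimes k}\mathcal E$. Its covariance has trace at most $e^{1/2}\operatorname{tr}C<3$. Let $z\in[-1,1]^k$ be its mean. Since $|x-z|^2\le4k$,
$$\operatorname{tr}\Sigma(\varphi)\le\sum_xp_0(x)\mathcal E(x)|x-z|^2\le3\sum_x\nu^{\otimes k}(x)\mathcal E(x)+4k\sum_x\big(p_0(x)-\nu^{\otimes k}(x)\big)_+\mathcal E(x).$$
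Taking expectations gives
$$\mathbb E_0\operatorname{tr}\Sigma(\varphi)\le3+4k\,\mathbb E_0\,d_{TV}(p_0,\nu^{\otimes k}).$$

Let $\varphi_0$ be the vector at the start of (10). Total variation is bounded by trace distance, so
$$d_{TV}(p_0,\nu^{\otimes k})^2\le1-|\langle\varphi_0,g_0^{\otimes k}\rangle|^2.$$
By Lemma 2(ii), the right side has conditional mean at most $2k\varepsilon^2$. Finally, $4k\varepsilon\sqrt{2k}\le1$ because $k\ge32$. ∎

### 4.3. Separation of two trajectories

Consider $m$ blocks, processed one after another. Let $\omega=(\omega^1,\dots,\omega^m)$ and $\omega'$ be arrays of signs, with one vector in $\{\pm1\}^k$ per block. Let $\varphi$ and $\varphi'$ solve (6) with drivers $Z$ and $Z'$. They start from products of site vectors $e_x\otimes\alpha_{\pm1}$, with signs $\omega$ and $\omega'$ respectively.

We assume that there is a filtration $(\mathcal F'_t)$ with these properties:

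* The labels $x$ and the signs $\omega'$ are $\mathcal F'_0$-measurable, and $Z'$ is adapted to $(\mathcal F_t')$.
* The array $\omega$ is uniform and independent of $\mathcal F'_\infty$.
* Both $Z$ and $Z'$ are drivers for the filtration $\mathcal F_t$ generated by $\mathcal F'_t$ and $\omega$.

Thus $Z$ may depend on all the initial data. The only restriction is that $Z'$ does not see $\omega$.

**Lemma 4.** *After all $m$ blocks have been processed,*
$$\mathbb E|\langle\varphi,\varphi'\rangle|\le\exp\Big(-\frac m{8000k^2}\Big).$$

*Proof.* Both vectors remain products over the blocks. Let $\varphi_l,\varphi_l'$ be the final factors of block $l$, and put $F_l=|\langle\varphi_l,\varphi'_l\rangle|^2$. Write $\mathbb E_l$ for conditional expectation given $\mathcal F_t$ at the start of block $l$, and let
$$\Sigma_l=\mathbb E_l\Sigma(\varphi_l').$$
By Lemma 3, $\operatorname{tr}\Sigma_l\le4$. Since $\varphi_l'$ is $\mathcal F'_\infty$-measurable, conditioning on the independent array $\omega$ has no effect. So $\Sigma_l$ is also $\mathcal F'_\infty$-measurable.

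Call block $l$ *good* if
$$\omega^l\cdot\omega'^l\le0\qquad\text{and}\qquad(\omega^l)^{\mathsf T}\Sigma_l\,\omega^l\le16.$$
This event is known at the start of block $l$. Given $\mathcal F_\infty'$, these events are independent. By symmetry and Markov's inequality, each has conditional probability at least $\frac12-\frac14=\frac14$.

Fix a good block, and put
$$O=\sum_i\omega_i^l\big(\hat x_i-\langle\varphi_l',\hat x_i\varphi_l'\rangle\big).$$
Then $\|O\|\le2k$, $\langle\varphi_l',O\varphi_l'\rangle=0$, and $\mathbb E_l|O\varphi_l'|^2=(\omega^l)^{\mathsf T}\Sigma_l\omega^l\le16$. Splitting $\varphi_l$ into its parts parallel and orthogonal to $\varphi_l'$ gives
$$\langle\varphi_l,O\varphi_l\rangle\le2|O\varphi_l'|\sqrt{1-F_l}+2k(1-F_l).$$
On the other hand, Lemma 3 applied to both trajectories gives
$$\mathbb E_l\langle\varphi_l,O\varphi_l\rangle\ge\mu(k-\omega^l\cdot\omega'^l)-2k\varepsilon^2\ge\frac2{5k}.$$
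With $f=\mathbb E_l(1-F_l)$, the Cauchy–Schwarz inequality yields
$$\frac2{5k}\le8\sqrt f+2kf.$$
Hence $f\ge\gamma:=1/(500k^2)$ on good blocks.

Let $N_g$ be the number of good blocks. Since $(1-\gamma)e^\gamma\le1$, successive conditioning gives
$$\mathbb E\Big[e^{\gamma N_g}\prod_lF_l\Big]\le1.$$
Conditional independence gives
$$\mathbb Ee^{-\gamma N_g}\le\big(1-\tfrac14(1-e^{-\gamma})\big)^m\le e^{-\gamma m/8}.$$
By Cauchy–Schwarz, $\mathbb E\prod_lF_l^{1/2}\le e^{-\gamma m/16}$. ∎

### 4.4. A time-independent equation

We now attach a finite clock of Salecker–Wigner–Peres type [16], taking care to preserve (8).

*Proof of Theorem 2.* Let $m=\lfloor\eta k^3\rfloor$. Choose $k$ so large that $m\ge2$ and
$$\exp\Big(-\frac{m-1}{8000k^2}\Big)\le\frac{\eta^2}2,\qquad \frac{\varepsilon^2}{1-\varepsilon^2}\le\eta,\qquad 2^{-mk}\le\eta. \tag{11}$$
Let $\mathcal H$ be the space of $m$ blocks, and let $T$ be the time needed to process them all. Extend the resulting piecewise constant operators $H(t),L(t)$ with period $T$. Let $P$ project onto the subspace in which all qubits are in the state $|0\rangle$, and let $Q=I-P$. Then $QL(t)P=QK(t)P=0$. The second identity implies
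$$H=B+\tfrac{\mathrm i}2\big(QL^\dagger LP-PL^\dagger LQ\big),\qquad B=PHP+QHQ. \tag{12}$$

**Step 1: the clock.** Let $\mathcal C_M\subset L^2(\mathbb R/T\mathbb Z,dz/T)$ be the span of the functions $e^{2\pi\mathrm ijz/T}$, $0\le j<M$. Define
$$D=-\mathrm i\,\partial_z,\qquad c_s(z)=M^{-1/2}\sum_{j=0}^{M-1}e^{2\pi\mathrm ij(z-s)/T}.$$
The $c_s$ are unit vectors, and $e^{-\mathrm itD}c_s=c_{s+t}$. The average of $c_sc_s^\dagger$ over $s$ is $I/M$.

For a piecewise constant operator function $A$, let $[A]$ be the compression to $\mathcal C_M\otimes\mathcal H$ of multiplication by $A(z)$. Then $\|[A]\|\le\sup\|A\|$ and $[A]^\dagger=[A^\dagger]$.

Say that a bounded sequence $A_M$ *represents* $A$ if, for almost every $s$,
$$\sup_{|y|=1}\big|A_M(c_s\otimes y)-c_s\otimes A(s)y\big|\longrightarrow0\qquad(M\to\infty).$$
This property is preserved by sums and products. The sequence $[A]$ represents $A$: the square of the supremum is at most $\int|c_s(z)|^2\|A(z)-A(s)\|^2\,dz/T$, and $|c_s|^2$ is the Fejér kernel centered at $s$.

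Put
$$L_M=[L],\qquad H_M=[B]+\tfrac{\mathrm i}2\big(QL_M^\dagger L_MP-PL_M^\dagger L_MQ\big).$$
By (12), $H_M$ represents $H$. Likewise $L_M$ and $L_M^\dagger L_M$ represent $L$ and $L^\dagger L$. Our time-independent equation has Hamiltonian $D+H_M$ and Lindblad operator $L_M$. By construction,
$$QL_MP=0,\qquad Q\big(-\mathrm i(D+H_M)-\tfrac12L_M^\dagger L_M\big)P=0.$$
So $V=\mathcal C_M\otimes P\mathcal H$ is invariant.

**Step 2: the initial state.** Choose $s\in[0,T)$, and for each site $i$ a label $x_i\in\Omega$ and a sign $\omega_i$, all uniformly and independently. Set
$$X_0=c_s\otimes\bigotimes_{i=1}^{mk}(e_{x_i}\otimes\alpha_{\omega_i}).$$
Then
$$\rho(0)=\frac IM\otimes\Big(\frac Iq\otimes\operatorname{diag}(1-\varepsilon^2,\varepsilon^2)\Big)^{\otimes mk}.$$
Its top eigenspace is $V$, and we take $r=\dim V=2^{-mk}n$. We have $\lambda_{r+1}/\lambda_r=\varepsilon^2/(1-\varepsilon^2)$. Property (8) holds, so the residual vanishes and
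$$\delta(t)=1-(1-\varepsilon^2)^{mk}\le m/k^3\le\eta.$$
This proves (i) for every $M$.

**Step 3: comparison, uniformly over drivers.** Fix $s$ and any driver $Z$. Let $\psi$ solve (6) for the time-independent equation, starting from $X_0=c_s\otimes\varphi_0$. Let $\varphi$ solve (6) on $\mathcal H$ from $\varphi_0$, with operators $H(s+t),L(s+t)$ and the same driver. Then $\tilde\psi_t=c_{s+t}\otimes\varphi_t$ solves (6) with operators $D+H(s+t)$ and $L(s+t)$.

The common term $-\mathrm iD$ is skew-adjoint, so it does not contribute to $d|\psi-\tilde\psi|^2$. The remaining coefficients are Lipschitz on the unit ball, uniformly in $M$. By Step 1, the coefficients of the two equations differ at $\tilde\psi_t$ by at most $e_M(s+t)$. Here the $e_M$ are deterministic, uniformly bounded, $T$-periodic functions that tend to zero almost everywhere. Itô's formula and Grönwall's inequality give
$$\mathbb E|\psi_T-\tilde\psi_T|^2\le C\int_0^Te_M(z)^2\,dz,$$
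with $C$ independent of $M$, $s$ and $Z$. Fix $M$ so that the right side is at most $(\eta^2/4)^2$. This completes the definition of the example, without reference to any unraveling.

**Step 4: conclusion.** Take any norm-preserving unraveling. Let $X'$ be its solution with the same $s$, labels and $W$ as $X$, but with an independent copy $\omega'$ of the signs.

Let $\mathcal G^+$ be generated by $s$, the labels and $W$. It contains $\mathcal G$, because $PX_0$ does not depend on $\omega$. Given $\mathcal G^+$, the vectors $X_T$ and $X_T'$ are independent and identically distributed. Therefore
$$\mathbb E\|\bar\rho\|_{HS}^2\le\mathbb E\big\|\mathbb E[X_TX_T^\dagger\mid\mathcal G^+]\big\|_{HS}^2=\mathbb E|\langle X_T,X_T'\rangle|^2. \tag{13}$$

Condition on $s$. Lemma 1 provides drivers $Z,Z'$ for $X,X'$. They satisfy the assumptions of Section 4.3, with $\mathcal F_t'$ generated by the labels, $\omega'$, and $W$ up to time $t$. Let $\varphi,\varphi'$ be the comparison processes of Step 3.

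The window $[s,s+T]$ cuts at most one block. At least $m-1$ blocks are processed once, without interruption, from their initial vectors. The remaining block contributes an overlap of modulus at most one. Lemma 4, Step 3 and (11) now give
$$\mathbb E|\langle X_T,X_T'\rangle|\le\mathbb E|\langle\varphi_T,\varphi_T'\rangle|+\eta^2/2\le\eta^2.$$
Together with (13) and (9), this proves (ii). ∎

## 5. Connections to control variates

For a norm-preserving unraveling with $|X_0|=1$, one sample of plain Monte Carlo has variance $\operatorname{Var}(XX^\dagger)=1-\operatorname{tr}\rho^2$, as observed in [5]. With the control variate of [4, 5], the variance is $\operatorname{Var}(XX^\dagger-\lambda X_{LR}X_{LR}^\dagger)$ for a scalar $\lambda$. Theorem 2 shows that the gain can be arbitrarily small for all norm-preserving unravelings at once.

### 5.1. An example of rank four

The rank in Theorem 2 is very large, whereas control variates are meant to be used at small rank. For the standard unravelings, a fixed rank is enough.

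**Theorem 3.** *Let the unraveling be (6) with $Z=W_1$ or $Z=(W_1+\mathrm iW_2)/\sqrt2$. For every $\eta>0$ there are a dimension $n$, piecewise constant $H(t),L(t)$ on an interval $[0,T]$, and a random unit vector $X_0$ with the following properties. SDLR of rank $4$ has zero residual and $\delta(t)\le\eta$ on $[0,T]$. Moreover, for every $\mathcal G$-measurable square-integrable $G$,*
$$\operatorname{Var}(X_TX_T^\dagger)\le\tfrac12+\eta,\qquad \operatorname{Var}(X_TX_T^\dagger-G)\ge\tfrac12-\eta.$$

*Proof.* Use Section 4.1 with $q=2$, a small $\varepsilon$, and $m=\lfloor\varepsilon^{-3/2}\rfloor$. The system consists of a memory qubit, a work space $\mathbb C^2$ with basis $e_{\pm1/2}$, and $m$ further qubits. Memory and work space start in uniformly random basis vectors. Qubit $l$ starts in $\alpha_{\omega_l}$ with a uniform sign. All these choices are independent.

Round $l=1,\dots,m$ has four steps:

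1. Reset the work space.
2. Apply the transfer to the work space and qubit $l$.
3. *Read out* the work space, by applying $H=0$ and $L=\hat x$.
4. With $L=0$, apply a Hamiltonian on memory and work space whose propagator flips the memory exactly when the work state is $e_{1/2}$.

End with one more reset. The durations of the resets and readouts are chosen below.

The top eigenspace of $\rho(0)$ is the four-dimensional space in which all $m$ qubits are $|0\rangle$. It satisfies (8). So the residual vanishes and $\delta(t)\le m\varepsilon^2\le\sqrt\varepsilon$.

As in (13), we compare $X$ with a copy $X'$ in which only the signs are resampled. Here the two trajectories have the same driver.

First consider infinitely long resets and readouts. During a reset, the projector onto the work factor converges in probability to $gg^\dagger$, because its mean does. During a readout, the weight $p$ of $e_{1/2}$ solves
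$$dp=2p(1-p)\,d\operatorname{Re}Z.$$
This bounded martingale converges to $0$ or $1$, and the limit is $1$ with probability equal to its initial value. Up to a phase, the state converges to its normalized component in the corresponding eigenspace of $\hat x$.

Call the process with these limits the *ideal process*. In it, memory and work space are basis vectors after each round. The outcome of round $l$ depends only on $\omega_l$ and the noise of that round. By Lemma 2(i), it is $e_{1/2}$ with probability $\frac12+\omega_l\mu$, given $\omega_l$.

The events that the two copies have different outcomes in a round are therefore independent, with a common probability $\beta$. The outcomes agree if $\omega_l=\omega_l'$. Otherwise they differ with probability at least $2\mu$. Hence $\varepsilon/2\le\beta\le1/2$. After an odd number of disagreements, the two memories are orthogonal. For the ideal process this gives
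$$\mathbb E|\langle X_T,X_T'\rangle|^2\le\tfrac12\big(1+(1-2\beta)^m\big)\le\tfrac12(1+e^{-\varepsilon m}).$$

We pass to finite durations. When the later durations are fixed, the expected final squared overlap is a continuous function of the pair of projectors at the end of the current step. This follows from the Markov property and continuous dependence on initial data in (7). So the ideal value is the iterated limit obtained by sending the first duration to infinity, then the second, and so on. We can thus choose finite durations, with the last one $\tau$ satisfying $e^{-\tau}\le\varepsilon$, such that
$$\mathbb E\|\bar\rho\|_{HS}^2\le\tfrac12(1+e^{-\varepsilon m})+\varepsilon.$$
Since $\varepsilon m\to\infty$ as $\varepsilon\to0$, inequality (9) gives the lower bound.

Finally, $\rho(T)$ has weight at least $1-\sqrt\varepsilon-\varepsilon$ on the two-dimensional space $\mathbb C^2\otimes g\otimes|0\rangle^{\otimes m}$. Hence $\operatorname{tr}\rho(T)^2\ge\frac12(1-\sqrt\varepsilon-\varepsilon)^2$, which gives the upper bound for small $\varepsilon$. ∎

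*Remark.* Each round costs $\varepsilon^2$ in trace, but separates the trajectories with probability at least $\varepsilon/2$. The same discrepancy underlies the gap between total variation and its adapted version [17].

### 5.2. Sampling the remainder

Even when a low-rank control variate works, its variance is at least of first order in the discarded spectral weight. Positivity of $R=\rho-\rho_{LR}$ allows an estimator whose variance is of second order in $\delta$. Treating a dominant part exactly and sampling only the rest is a familiar device, used for instance for the no-jump trajectory in [18] and for trace estimation in [19].

Let $\Phi_{s,t}$ be the Lindblad propagator. By (5),
$$R(t)=\Phi_{0,t}(R(0))+\int_0^t\Phi_{s,t}\big((QSQ)(s)\big)\,ds. \tag{14}$$
Assume $\delta(t)>0$, and generate a unit vector $\xi$ as follows.

1. Choose a time $s\in[0,t]$, with mass $\delta(0)/\delta(t)$ at zero and density $\operatorname{tr}(QSQ)(s)/\delta(t)$ elsewhere.
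2. Draw a unit vector whose second moment is proportional to $R(0)$ if $s=0$, and to $(QSQ)(s)$ otherwise.
3. Propagate it from $s$ to $t$ by any norm-preserving unraveling.

**Theorem 4.** *Consider any Lindblad equation, with $|X_0|=1$ and $\delta(t)>0$.*

*(i) The estimator $\rho_{LR}(t)+\delta(t)\xi\xi^\dagger$ has mean $\rho(t)$ and variance at most $\delta(t)^2$.*

*(ii) If $X$ is norm-preserving and $\delta(t)\le1/2$, then every square-integrable random matrix $G$ with $G=P(t)GP(t)$ satisfies*
$$\operatorname{Var}(X_tX_t^\dagger-G)\ge(1-2\delta(t))\sum_{j>r}\lambda_j(\rho(t)).$$

*Proof.* By Theorem 1(iii), step 1 defines a probability. By (14), $\mathbb E[\xi\xi^\dagger]=R(t)/\delta(t)$. Since $|\xi|=1$, part (i) follows.

For (ii), let $\kappa=\operatorname{tr}(Q\rho)=\operatorname{tr}(QR)$. The matrix $G$ changes only the $PP$ block, and $\rho-P\rho P=R-PRP$. So the variance is at least
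$$\mathbb E\big(1-|PX|^4\big)-\|R-PRP\|_{HS}^2.$$
The first term is at least $\kappa$. Since $R^2\le\delta R$, the second is at most $2\operatorname{tr}(QR^2)\le2\delta\kappa$. Finally, $\kappa\ge\sum_{j>r}\lambda_j(\rho)$ because $P$ has rank $r$. ∎

In the example of Theorem 2, this estimator has variance at most $\eta^2$. Every $\mathcal G$-measurable control variate for a norm-preserving unraveling leaves variance at least $1-\eta^2$.

## 6. Conclusions and outlook

The independence of the unraveling established in [4] does not extend from density matrices to trajectories. For the linear unraveling, the mean-square pathwise error equals the trace-norm error. Under norm preservation it can be at least $1-\eta$ for every diffusive unraveling. This can happen with zero residual, a large initial spectral gap, and trace-norm error at most $\eta$ at all times.

Three questions remain open. First, our proof uses the quadratic exponent produced by a continuous driver, so it does not cover unravelings with jumps. Second, the rank in Theorem 2 is at least exponential in the number of sites, and we do not know whether a bounded rank can defeat all norm-preserving diffusive unravelings. Third, the variance of a control variate for the linear unraveling involves fourth moments, which Theorem 1 does not control.

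## Appendix A. Additional proofs

We use the following case of the Brascamp–Lieb inequality [20, Theorem 5.1]. If a Gaussian measure on $\mathbb R^k$ with covariance $C$ is conditioned on a convex set of positive measure, then the resulting covariance is at most $C$.

**Lemma 5.** *Let $q=4k^4$ and $\theta\in\mathbb R^k$. Let $A$ be real, symmetric and positive definite, with $\|A\|\le k^3$. The probability on $\Omega^k$ proportional to $\exp(\theta\cdot x-\frac12x^{\mathsf T}Ax)$ has covariance of trace at most $e^{1/2}\operatorname{tr}A^{-1}$.*

*Proof.* Let $x$ have this law. Let $w$ be independent of $x$, with density proportional to $e^{\theta\cdot w}$ on $[-1/q,1/q]^k$, and put $y=x+w$. Then $\operatorname{Cov}x\le\operatorname{Cov}y$.

The density of $y$ on $[-1,1]^k$ is proportional to $\exp(\theta\cdot y-\frac12x(y)^{\mathsf T}Ax(y))$, where $x(y)$ is the center of the cell containing $y$. Moreover,
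$$\tfrac12\big|y^{\mathsf T}Ay-x(y)^{\mathsf T}Ax(y)\big|\le\tfrac12\,k^3\cdot\frac{\sqrt k}q\cdot2\sqrt k=\tfrac14.$$
Let $\gamma$ be the probability density on the cube proportional to $\exp(\theta\cdot y-\frac12y^{\mathsf T}Ay)$, and let $z$ be its mean. The density of $y$ is at most $e^{1/2}\gamma$. Therefore
$$\operatorname{tr}\operatorname{Cov}y\le\mathbb E|y-z|^2\le e^{1/2}\operatorname{tr}\operatorname{Cov}\gamma\le e^{1/2}\operatorname{tr}A^{-1}.\qquad∎$$
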